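# A Roche limit for the dispersal of plastic leader-follower swarms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a swarm controlled through leader-follower plasticity, any positive fraction of role-switching agents can hold the uniform density at steady state. We ask what fraction is needed to reach it quickly from an arbitrary state. We require all densities to stay positive, leave the control amplitude unconstrained, and let the diffusion coefficient $D$ tend to zero. For continuous Morse kernels on the circle whose repulsive range is not too short, we find the exact answer. Above an explicit tidal threshold, dispersal takes time $O(1/D)$. Below it, every controller needs time at least $e^{c/D}$ from a clustered state. The threshold is $(1+\cosh 1)/(2+\cosh 1)\approx0.718$ for the kernel on which the model was first simulated. We also show that the worst-case threshold over kernels with prescribed attractive and repulsive Fourier modes is one minus a van der Corput constant. In particular, $n$ attractive modes require at most the fraction $n/(n+1)$, and this is sharp. For spectra that are Cartesian powers, the worst-case threshold does not depend on the dimension.

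## 1 Introduction

Leader-follower density control shapes a large population by actuating only part of it [2, 3]. Maffettone, Boldini, di Bernardo and Porfiri [1] added behavioral plasticity to this scheme, so that a fraction $p$ of the agents may alternate between leading and following. They computed the threshold $\hat p$ above which a given target is a steady state. They also designed a feedback that converges exponentially as long as the leaders' density is positive, a property they verified at steady state.

For the uniform target, $\hat p=0$ and the stability condition of [1] holds for every kernel. Yet a cohesive swarm may start as a tight cluster, whose non-plastic members can be separated only by the forces that the other agents exert on them. *How much plasticity does it take to disperse such a swarm in a reasonable time?*

The closest results do not address this question. Kalise, Moschen and Pavliotis [4] characterize local stabilization of multi-species McKean–Vlasov equations through one species. In their Kuramoto example, any nonzero cross-coupling suffices to stabilize the uniform state locally. Piccoli, Pouradier Duteil and Trélat [5] decluster noiseless consensus models by descending an entropy, and find "black holes" from which bounded controls cannot escape. Their obstruction comes from limited control strength, whereas ours persists at any strength. Sartor, Dörfler and Lanzetti [6] derive optimality conditions for leaders steering a population, and split a population numerically.

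Here, we study the critical fraction $p_c$ for dispersal in the diffusive time $O(1/D)$. For a $C^1$ kernel $f$ on the circle with $f'(0)<0$, we prove that dispersal is exponentially slow below

$$p_R(f)=\frac{-f'(0)}{\max f'-f'(0)} .$$

This number compares the cohesion of a cluster with the strongest tide that the plastic agents can raise on it. We call it the Roche limit, after its analogue in celestial mechanics. We prove that $p_c=p_R$ for an explicit range of continuous Morse kernels, by repeatedly splitting the swarm into two identical antipodal halves. We also prove that $p_c$ and $p_R$ have the same supremum over any class of kernels defined by the signs of their Fourier modes. That step rests on a known duality for positive definite sequences, due to Ruzsa [8] and generalized in [10].

Section 2 formulates the problem and Sec. 3 gives general bounds. Morse kernels are treated in Sec. 4 and the worst case in Sec. 5. Sections 6 and 7 cover finite swarms and higher dimensions, and Sec. 8 lists what remains open.

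## 2 Problem Statement

Let $\mathcal S=\mathbb R/2\pi\mathbb Z$. Convolutions, norms, Fourier coefficients and integrals written without a differential refer to $dx/2\pi$, so the uniform density is $1$. A *kernel* is a bounded, measurable, odd function $f$. The model of [1] is

$$
\begin{aligned}
\rho^L_t+(\rho^Lu)_x+(\rho^Lv)_x&=D\rho^L_{xx}+q,\\
\rho^F_t+(\rho^Fv)_x&=D\rho^F_{xx}-q,\\
\eta^F_t+(\eta^Fv)_x&=D\eta^F_{xx},
\end{aligned}\tag{1}
$$

where $v=f*\rho$ and $\rho=\rho^L+\rho^F+\eta^F$. Leaders $\rho^L$ and plastic followers $\rho^F$ have joint mass $p\in(0,1)$. Non-plastic followers $\eta^F$ have mass $\Phi=1-p$. The controls are the velocity $u$ and the reaction $q$.

A solution is *admissible* if the densities and controls are smooth, the densities are strictly positive, and $\int\rho^L/\int\rho^F$ tends to a prescribed ratio $\hat r>0$. For given smooth positive initial data, take the infimum of the times after which some admissible solution has $\rho\equiv1$ forever. The *dispersal time* $T(f,p,D)$ is the supremum of this quantity over initial data. We seek

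$$p_c(f)=\inf\{p:\ T(f,p,D)=O(1/D)\text{ as }D\to0\},\qquad \inf\emptyset=1 .$$

With $\eta=\eta^F/\Phi$ and $\mu=(\rho^L+\rho^F)/p$, the last equation of (1) reads

$$\eta_t+(\eta v)_x=D\eta_{xx},\qquad v=f*\rho,\qquad \rho=\Phi\eta+p\mu .\tag{2}$$

Thus $\eta$ is the law of the process $dX=v(X,t)\,dt+\sqrt{2D}\,dW$. We call any measurable family $\mu(t)$ of probability measures a *placement*. Choosing one amounts to choosing a probability measure $\rho\ge\Phi\eta$ at each time. Appendix A discusses well-posedness and proves the following lemma.

**Lemma 1 (Reduction).**

*(i) $T$ is the supremum, over smooth positive $\eta(0)$, of the infimum of the times at which some placement achieves $\Phi\max\eta<1$.*

*(ii) Suppose that $\Phi\eta\le\Phi'\zeta$ at some time, where $\zeta$ is a probability density and $\Phi'<1$. Let $\zeta$ evolve by (2) with plastic fraction $1-\Phi'$ and any placement. Then some placement for $\eta$ preserves $\Phi\eta\le\Phi'\zeta$. In particular, $T$ is nonincreasing in $p$.*

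## 3 Bounds on the Plastic Fraction

### 3.1 The Roche limit

We need four small-noise estimates of classical type [11], proved in Appendix B. Consider $d\theta=w(\theta,t)\,dt+\sqrt{2D}\,dW$ on $\mathcal S$, with $|w|$ bounded uniformly in $D$. Fix $0<r_1<r_2<\pi$, and let $\tau$ be the first time at which $|\theta|\ge r_2$. For $\beta>0$, put $c=2\beta(r_2-r_1)/5$ and consider the condition

$$\operatorname{sgn}(\theta)\,w(\theta,t)\le-2\beta\qquad\text{for } r_1\le|\theta|\le r_2 .\tag{3}$$

**Lemma 2.** *Fix $\delta,\varepsilon,\lambda>0$. The following hold for small $D$.*

*(a) If $|\theta_0|\le r_1$ and (3) holds for $t<t_1$, then $\mathbb P(\tau\le\min\{t_1,e^{c/D}\})\le e^{-c/D}$. Here $w$ may be random and adapted, and $t_1$ may be a stopping time.*

*(b) Suppose that $\mathbb P(|\theta_0|>r_1)\le\delta/2$, and that (3) holds whenever $\mathbb P(|\theta_t|\ge r_2)\le\delta$. Then $\mathbb P(|\theta_t|\ge r_2)\le\delta$ for all $t\le e^{c/D}$.*

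*(c) Suppose that, for $t\le e^{c/D}$, (3) holds and $w$ is nonincreasing on $[-r_2,r_2]$. Take two solutions, each starting in $[-r_1,r_1]$ with probability at least $1-\varepsilon$. At time $r_1^2/(\varepsilon^2D)$ their laws satisfy $\int(\eta_1-\eta_2)_+\le4\varepsilon$.*

*(d) If $\theta w\ge\lambda\theta^2$ on $[-r_2,r_2]$ at all times, then $\mathbb P(|\theta_{1/D}|\le r_1)=O(D)$, uniformly in the initial law.*

For $f\in C^1$ we write $G=-f'$. This function is even and has mean zero. We have $v_x=-G*\rho$ and $p_R=G(0)/(G(0)-\min G)$.

**Theorem 3 (Persistence of clusters).** *Let $f\in C^1$, $G(0)>0$ and $p<p_R(f)$. For every small $r>0$ there are $\delta\in(0,1/2)$ and $c,\varepsilon_0>0$ such that the following holds for small $D$.*

*Let the agents interact through any kernel $\tilde f$ with $\sup|\tilde f-f|\le\varepsilon_0$. Suppose that $\eta(0)$ gives mass at least $1-\delta/2$ to an arc of length $r$. Then, for every placement and every $t\le e^{c/D}$, $\eta(t)$ gives mass at least $1-\delta$ to an arc of length $2r$.*

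*Consequently, $T(\tilde f,p,D)\ge e^{c/D}$ and $p_c(f)\ge p_R(f)$.*

**Proof.** The hypothesis says that $\Phi G(0)+p\min G>0$. Hence there are $\lambda>0$ and $\delta\in(0,1/2)$ such that, for small $r$,

$$\Phi\Big[(1-\delta)\min_{|x|\le2r}G+\delta\min G\Big]+p\min G\ge\lambda .\tag{4}$$

Let $\xi$ start at the center of the initial arc and solve $\dot\xi=(f*\rho)(\xi)$. The process $\theta=X-\xi$ has drift $w=(\tilde f*\rho)(\xi+\theta)-(f*\rho)(\xi)$.

Whenever $\mathbb P(|\theta_t|\ge r)\le\delta$, inequality (4) gives $G*\rho\ge\lambda$ on $[\xi-r,\xi+r]$. Therefore $\operatorname{sgn}(\theta)w\le-\lambda|\theta|+\varepsilon_0$ for $|\theta|\le r$. With $\varepsilon_0=\lambda r/4$, this is (3) for $r_1=r/2$, $r_2=r$ and $\beta=\lambda r/8$.

Lemma 2(b) proves the first claim. It implies $\Phi\max\eta\ge\Phi\pi/(2r)>1$ for small $r$, so Lemma 1(i) proves the second. ∎

**Remark 4.** While it is defined, the feedback of [1] yields $\rho-1=e^{-Kt}(\rho_0-1)$. Fix the gain $K$ and a sufficiently tight initial cluster. For $p<p_R$ and small $D$, Theorem 3 shows that this feedback must drive $\rho^L$ or $\rho^F$ to zero somewhere in finite time. Positivity during the transient is therefore an essential hypothesis for the global convergence in [1].

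### 3.2 Design of an entropy-dissipating feedback

For a smooth positive probability density $\eta$, define

$$s_\eta=-(f*\eta)_x,\qquad E(\eta)=\int\eta\,s_\eta,\qquad \ell(\eta)=-\min s_\eta\ge0 .$$

Here $E$ is the mean rate at which $\eta$ compresses itself, and $\ell$ is the best mean rate at which a unit mass can stretch it. Let $p_E(f)$ be the least $p\in[0,1]$ such that

$$(1-p)E(\eta)\le p\,\ell(\eta)\quad\text{for all }\eta .\tag{5}$$

**Theorem 5 (Dispersal in diffusive time).** *For every kernel, every $D>0$ and every $p\in(0,1)$ with $p\ge p_E(f)$,*

$$T(f,p,D)\le\frac{2\pi^2(1-p)}{pD}.$$

**Proof.** Put $H=\int\eta\log\eta\ge0$ and $I=\int\eta_x^2/\eta$. Then $H\le\max\eta-1$ and $\|\eta-1\|_\infty\le\pi\|\eta_x\|_1\le\pi\sqrt I$. As long as $\Phi\max\eta\ge1$, it follows that

$$\pi^2I\ge\max\{p/\Phi,H\}^2 .\tag{6}$$

Fix $\varepsilon\in(0,1/2)$. Choose a smooth even probability density $\phi$ with $\pi\|f-f*\phi*\phi\|_1\le\varepsilon D$, and write $\tilde\eta=\phi*\eta$. Then

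$$E(\eta)-E(\tilde\eta)=\int\eta_x\,\big[(f-f*\phi*\phi)*(\eta-1)\big]\le\varepsilon DI .$$

We use the feedback $\mu=\phi*\omega$, where $\omega$ is the probability density proportional to $\exp(-\Lambda s_{\tilde\eta})$. The functions $s_{\tilde\eta}$ have a common Lipschitz constant. For large $\Lambda$, uniformly in $\eta$, we therefore have

$$\int\omega s_{\tilde\eta}\le-\ell(\tilde\eta)+\varepsilon Dp^2/(\pi\Phi)^2 .$$

Integrating by parts and using (5) and (6), we obtain

$$\dot H=-DI+\Phi E(\eta)+p\int\omega s_{\tilde\eta}\le-(1-2\varepsilon)DI .$$

By (6), the condition $\Phi\max\eta\ge1$ can persist for a time of at most

$$\frac{\pi^2}{(1-2\varepsilon)D}\int_0^\infty\frac{dh}{\max\{p/\Phi,h\}^2}=\frac{2\pi^2\Phi}{(1-2\varepsilon)pD}.$$

Apply Lemma 1(i) and let $\varepsilon\to0$. ∎

## 4 The Exact Threshold for Morse Kernels

### 4.1 Folding the swarm

Theorems 3 and 5 give $p_R\le p_c\le p_E$. To close the gap, we make the swarm $\pi$-periodic, which replaces its kernel by a simpler one. Define

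$$f_e(x)=\tfrac12[f(x)+f(x+\pi)],\qquad f_o=f-f_e,\qquad f^\flat(x)=2f_e(x/2),$$

and let $G_e,G_o,G^\flat$ be minus their derivatives. Under $x\mapsto2x$, the $\pi$-periodic solutions of (2) become the solutions of (2) with kernel $f^\flat$ and diffusion coefficient $4D$.

Suppose that $G$ is continuous, and strictly convex on $[0,2\pi]$. Then so is $G^\flat$. Both $G$ and $G_o$ decrease strictly on $[0,\pi]$. Since $G$ has mean zero, $G(0)+G(\pi)>0$, which gives $G_e(0)>0$ and $p_R>1/2$.

**Lemma 6 (Stretching an arc).** *For such a kernel and $p>p_R$, there is $\lambda>0$ such that, for every $\eta$ and $\xi$, the placement $\mu=\delta_{\xi+\pi}$ gives*

$$\tfrac12[v(\xi+x)-v(\xi-x)]\ge\lambda\sin x,\qquad0\le x\le\pi .$$

**Proof.** Let $F(x)=\int_0^xG(y)\,dy$. It is strictly concave on $[0,\pi]$ and vanishes at both ends, so it dominates a positive multiple of $\sin x$. Among arcs of a given length, the integral of $G$ is largest on the arc centered at $0$. Hence the left-hand side is at least $pF(\pi-x)-\Phi F(x)$.

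The function $(1-p_R)G(y)+p_RG(\pi-y)$ is convex on $[0,\pi]$, vanishes at $0$ and has integral zero. It is therefore first nonpositive and then nonnegative, so its integral over $[0,x]$ is nonpositive. That is, $(1-p_R)F(x)\le p_RF(\pi-x)$. Consequently,

$$pF(\pi-x)-\Phi F(x)\ge(p-p_R)[F(x)+F(\pi-x)] .\qquad∎$$

**Theorem 7 (Folding).** *If $f\in C^1$ and $G$ is strictly convex on $[0,2\pi]$, then*

$$p_c(f)\le\max\{p_R(f),\,p_c(f^\flat)\}.$$

**Proof.** Let $p$ exceed the right-hand side. Choose $r,\delta,\lambda>0$ such that

$$\nu([-r,r])\ge1-\delta\quad\Longrightarrow\quad G*\nu\ge\lambda\ \text{ and }\ G_e*\nu\ge\lambda\ \text{ on }[-r,r]\tag{7}$$

for every probability measure $\nu$. Fix $\varepsilon\le\min\{r,\delta\}/2$ so small that $p''=1-(1+5\varepsilon)^2\Phi$ also exceeds the right-hand side. By Theorem 3, $p''>p_R(f^\flat)$. Thus Lemma 6 applies to both $f$ and $f^\flat$ for all fractions in $[p'',p]$, and these fractions exceed $1/2$. We decrease $\lambda$ when needed.

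All estimates below are uniform in the initial density. Since $|v_x|\le\|G\|_\infty$, Gronwall's inequality gives the following fact.

(∗) On time intervals bounded independently of $D$, the process $X$ stays within $o(1)$, in probability, of the noiseless trajectory of $v$ with the same starting point.

*Step 1: gathering.* Divide $\mathcal S$ into $\lceil2/\varepsilon\rceil$ equal arcs and select one of mass at most $\varepsilon/2$. Transport its endpoints by $v$, and keep $\mu$ at the antipode of its midpoint. By Lemma 6 its half-length satisfies $\dot x\ge\lambda\sin x$. After a bounded time, its complement has length at most $\varepsilon$. By (∗), after a rotation and for small $D$, we have $\eta([-\varepsilon,\varepsilon])\ge1-\varepsilon$.

*Step 2: making the density even.* Take $\rho=\frac12[\eta(x)+\eta(-x)]$, which is allowed because $\Phi<1/2$. Then $v$ is odd, so $\eta(x)$ and $\eta(-x)$ solve the same linear equation. Apply Lemma 2(b) and (c) with $r_1=r/2$ and $r_2=r$, using (7). After time $O(1/D)$, the function $\max\{\eta(x),\eta(-x)\}$ has mass at most $1+4\varepsilon$.

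Hence $\eta\le(1+5\varepsilon)\zeta$ for a smooth, positive, even probability density $\zeta$. By Lemma 1(ii) we may replace $(\eta,\Phi)$ by $(\zeta,(1+5\varepsilon)\Phi)$, and we keep the names $\eta,\Phi,p$. In Steps 3–6, $\eta$ stays even and $v$ stays odd.

*Step 3: a feedback that separates two halves.* For $0\le y<\pi/2$, define

$$\mu^y=\frac{1+\kappa}2\delta_0+\frac{1-\kappa}2\delta_\pi,\qquad\kappa=-\frac{\Phi\,(f_o*\eta)(\pi/2-y)}{p\,f_o(\pi/2-y)} .$$

The function $G_o$ is even, decreases on $[0,\pi]$, and changes sign under translation by $\pi$. For even $\eta$ and $0<x\le\pi/2$, this gives

$$|(f_o*\eta)(x)|=\frac12\Big|\int_{-x}^x(G_o*\eta)(z)\,dz\Big|\le\int_0^xG_o(z)\,dz=|f_o(x)|\neq0 .$$

Thus $|\kappa|\le\Phi/p<1$, and $\mu^y$ is a probability measure.

Under $\mu^y$ we have $v=v_e+v_o$, where $v_e=\Phi f_e*\eta+pf_e$ and $v_o=\Phi f_o*\eta+p\kappa f_o$. About the point $\pi/2$, the field $v_e$ is odd and $v_o$ is even. The choice of $\kappa$, and Lemma 6 for $f^\flat$ with $\xi=\pi$, give respectively

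$$v_o(\pi/2\pm y)=0,\qquad v_e(\pi/2+z)\ge\lambda\sin2z\quad(0\le z\le\pi/2).\tag{8}$$

For $y=0$ it follows that $v(\pm\pi/2)=0$ and $v_x(\pm\pi/2)\ge2\lambda$. The function $v_x$ inherits the modulus of continuity of $G$. So $v_x\ge\lambda$ within a fixed distance $r'\le\pi/4$ of $\pm\pi/2$.

*Step 4: equalizing the masses.* Let $h\in[-1/D,1/D]$. For a time $|h|$, use $\mu=\delta_\pi$ if $h\ge0$ and $\mu=\delta_0$ if $h<0$. Then use $\mu^0$ for a time $1/D$. The final mass $J(h)$ of $(-\pi/2,\pi/2)$ is continuous in $h$.

If $h=1/D$, Lemma 6 gives $v\ge\lambda\sin x$ on $[0,\pi]$ during the first phase. By Lemma 2(d), all but $o(1)$ of the mass ends that phase within $\pi/4$ of $\pi$. Lemma 2(a), centered at $\pi$ with $r_1=\pi/2-r'$ and $r_2=\pi/2-r'/2$, keeps it in that half circle during the second phase. Hence $J(1/D)=o(1)$, and by symmetry $J(-1/D)=1-o(1)$.

Choose $h$ with $J(h)=1/2$. By Lemma 2(d), the final mass within $r'/2$ of $\pm\pi/2$ is $o(1)$.

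*Step 5: contracting both halves.* Use $\mu^{y(t)}$, where $y$ starts at $r'/2$ and solves $\dot y=v_e(\pi/2+y)$. By (8), the four points $\pm\pi/2\pm y(t)$ are noiseless trajectories of $v$, and $y$ reaches $\pi/2-\varepsilon/2$ in bounded time. At that time, (∗) gives

$$\eta(x)=\tfrac12[\eta_1(x)+\eta_2(x+\pi)],$$

where $\eta_1,\eta_2$ are probability densities, each with mass at least $1-\varepsilon$ in $[-\varepsilon,\varepsilon]$.

*Step 6: making the density periodic.* Take $\rho=\frac12[\eta(x)+\eta(x+\pi)]$. The drift is now odd and $\pi$-periodic. The decomposition above persists if $\eta_1$ and $\eta_2$ both evolve with this drift, and $v=f_e*\frac12(\eta_1+\eta_2)$.

Using (7), apply Lemma 2(b) to $\frac12(\eta_1+\eta_2)$ and Lemma 2(c) to $\eta_1,\eta_2$. After time $O(1/D)$, the function $\max\{\eta(x),\eta(x+\pi)\}$ has mass at most $1+4\varepsilon$.

As in Step 2, Lemma 1(ii) reduces the problem to a smooth, positive, $\pi$-periodic density with plastic fraction $p''$. For the original fraction $p$, we conclude that

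$$T(f,p,D)\le O(1/D)+T(f^\flat,p'',4D)=O(1/D).\qquad∎$$

### 4.2 Morse kernels

For $0<x<2\pi$, the periodic Morse kernel of [1] can be written as

$$f(x)=\frac1{L_r}\frac{\sinh((\pi-x)/L_r)}{\sinh(\pi/L_r)}-\frac\alpha{L_a}\frac{\sinh((\pi-x)/L_a)}{\sinh(\pi/L_a)},\qquad L_r<L_a .$$

It is continuous at the origin exactly when $\alpha=L_a/L_r$, and is then $C^1$. Put $a=\pi/L_a$ and $b=\pi/L_r$.

**Theorem 8 (Exact threshold).** *Let $\alpha=L_a/L_r$ and*

$$b^3/\sinh b>a^3/\sinh a,\tag{9}$$

*which holds in particular if $L_r\ge1.06$. Then*

$$p_c(f)=p_R(f)=\frac{b\coth b-a\coth a}{b\tanh(b/2)-a\tanh(a/2)} .$$

*As $D\to0$, $T=O(1/D)$ if $p>p_c$, and $T\ge e^{c/D}$ for some $c>0$ if $p<p_c$.*

**Proof.** The function $z^3/\sinh z$ increases while $z\coth z<3$, which covers $z\le\pi/1.06$. This proves the sufficient condition for (9).

With $z=1-x/\pi$, the function $G$ is a positive multiple of

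$$\frac{b\cosh bz}{\sinh b}-\frac{a\cosh az}{\sinh a}=\text{const}+\sum_{j\ge1}m_jz^{2j},\qquad m_j=\frac{b_j-a_j}{(2j)!},$$

where $b_j=b^{2j+1}/\sinh b$ and $a_j=a^{2j+1}/\sinh a$. The ratio $b_j/a_j$ increases with $j$ and exceeds $1$ by (9). Thus all $m_j$ are positive and $G$ is strictly convex. Evaluating at $z=1$ and $z=0$ gives the formula for $p_R$. Since $G$ has mean zero, we also have

$$1-p_R(f)=\frac{\sum_jm_j/(2j+1)}{\sum_jm_j}\le\frac13 .\tag{10}$$

Up to a positive factor, which affects neither $p_R$ nor $p_E$, the Fourier coefficients of $G$ are

$$g_k=\frac{k^2}{(k^2+L_a^{-2})(k^2+L_r^{-2})}.$$

Those of $G^\flat$ are $g_{2k}$. Hence $f^\flat$ is a positive multiple of the continuous Morse kernel with both lengths doubled. The Taylor coefficients $m_j^\flat$ for that kernel satisfy

$$\frac{m_j^\flat}{m_j}=4^{-j}\left[\cosh\frac b2+\frac{\cosh(b/2)-\cosh(a/2)}{b_j/a_j-1}\right].$$

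This ratio is positive, so (9) is inherited. It also decreases in $j$, as does $1/(2j+1)$. Chebyshev's sum inequality and (10) then give $p_R(f^\flat)\le p_R(f)$.

Let $f_n$ be the result of $n$ foldings. Theorems 7 and 5 give

$$p_c(f)\le\max\{p_R(f),p_E(f_n)\}\quad\text{for every }n.\tag{11}$$

It remains to bound $p_E$ when $\varepsilon=L_a^{-2}+L_r^{-2}$ is small. For $k\ne0$ we have $0\le1-k^2g_k\le\varepsilon/k^2$ and $1/g_k\le(1+\varepsilon)^2k^2$. The function $s=s_\eta$ has Fourier coefficients $g_k\hat\eta_k$, so

$$s_{xx}=1-\eta+\sum_{k\ne0}(1-k^2g_k)\hat\eta_ke^{ikx}\le C_\varepsilon:=1+\pi^2\varepsilon/3 .$$

Since $s+\ell\ge0$, Taylor's formula gives $s+\ell+hs_x+C_\varepsilon h^2/2\ge0$ for all real $h$. This yields Glaeser's inequality [12], $s_x^2\le2C_\varepsilon(s+\ell)$. As $\int s=0$,

$$E=\sum_{k\ne0}\frac{|\hat s_k|^2}{g_k}\le(1+\varepsilon)^2\int s_x^2\le2C_\varepsilon(1+\varepsilon)^2\,\ell .$$

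Each folding divides $\varepsilon$ by four. Therefore $\limsup_np_E(f_n)\le2/3$, which is at most $p_R(f)$ by (10). Now (11), Theorem 3 and the monotonicity of $T$ in $p$ complete the proof. ∎

**Example 9.** The first simulation of [1] uses $L_a=\pi$, $L_r=\pi/2$ and $\alpha=2$. For this kernel the uniform target has $\hat p=0$, whereas

$$p_c=\frac{1+\cosh1}{2+\cosh1}\approx0.718 .$$

This does not conflict with that simulation, which starts from the uniform state and has a fixed $D$.

## 5 Worst Case over Kernels

For any kernel, put $g_k=-ik\hat f_k\in\mathbb R$. Call the mode $k\ge1$ *attractive* if $g_k>0$ and *repulsive* if $g_k<0$. In the uncontrolled swarm, a perturbation of the uniform state with wavenumber $k$ grows at rate $g_k-Dk^2$ (see, e.g., [13]).

Given sets $A\ne\emptyset$ and $R$ of positive integers, possibly overlapping, let $\mathcal K(A,R)$ consist of the kernels whose attractive modes lie in $A$ and whose repulsive modes lie in $R$. Let $\mathcal C$ be the cone of mean-zero cosine polynomials whose coefficients are positive only on $A$ and negative only on $R$. Define

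$$\gamma(A,R)=\inf\Big\{\int P:\ \ P-\int P\in\mathcal C,\ \ P\ge0,\ \ P(0)=1\Big\}\le\frac12 .$$

The number $\gamma(A,A)$ is the van der Corput constant of $A$ from the theory of uniform distribution [7–9].

**Theorem 10 (Worst-case threshold).** *With $\gamma=\gamma(A,R)$, every $f\in\mathcal K(A,R)$ has $p_E(f)\le1-\gamma$. If $p<1-\gamma$, some trigonometric polynomial $f\in\mathcal K(A,R)$ has $p<p_R(f)$, and hence $T\ge e^{c/D}$ for small $D$. Thus*

$$\sup_{f\in\mathcal K(A,R)}p_c(f)=1-\gamma(A,R).$$

**Proof.** If $p<1-\gamma$, choose a competitor $P$ with $\int P<\Phi$, and take $G=P-\int P$. Then $G(0)=1-\int P$ and $\min G\ge-\int P$. Hence $p_R\ge1-\int P>p$, and Theorem 3 applies.

For the converse we reproduce the standard duality argument [8, 10]. Every $G\in\mathcal C$ satisfies

$$\gamma G(0)+(1-\gamma)\min G\le0 .$$

This is clear if $G(0)=\min G$. Otherwise it follows by using $P=(G-\min G)/(G(0)-\min G)$ as a competitor.

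The convex cone $\{\gamma G(0)+(1-\gamma)G:G\in\mathcal C\}$ therefore misses the open cone of strictly positive continuous functions. By the Hahn–Banach theorem, there is a probability measure $\nu$, which we may take even, such that

$$\sigma=\gamma\delta_0+(1-\gamma)\nu\quad\text{satisfies}\quad\hat\sigma_k\le0\text{ on }A,\qquad\hat\sigma_k\ge0\text{ on }R.\tag{12}$$

For $f\in\mathcal K(A,R)$ we then have

$$\gamma E(\eta)-(1-\gamma)\ell(\eta)\le\int s_\eta\,(\sigma*\eta)=\sum_kg_k\hat\sigma_k|\hat\eta_k|^2\le0,$$

which is (5) with $p=1-\gamma$. ∎

The dual measure has a direct meaning. If each non-plastic follower is escorted by plastic agents at displacements distributed as $\nu$, then the follower and its escort together exert a force with no attractive mode.

**Corollary 11.** *A kernel with at most $n\ge1$ attractive modes has $p_c\le n/(n+1)$, whatever its strength and its repulsive modes. Equality holds for*

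$$f(x)=-\sum_{k=1}^n\frac{n+1-k}k\sin kx .$$

**Proof.** Let $|A|=n$. Greedy selection gives a set $B\subset\{1,\dots,N\}$ with $|B|\ge N/(n+1)$ and no difference in $A$. Put $Q=\sum_{j\in B}e^{ijx}$ and $Q_N=\sum_{j=1}^Ne^{ijx}$. For a fixed competitor $P$, as $N\to\infty$,

$$\int P|Q|^2\le|B|\int P,\qquad\int PQ\overline{Q_N}=|B|+O(1),\qquad\int P|Q_N|^2=N+O(1).$$

The Cauchy–Schwarz inequality gives the classical density bound $\int P\ge1/(n+1)$, and Theorem 10 applies.

For the displayed kernel, $2G=|\sum_{j=0}^ne^{ijx}|^2-(n+1)$. Hence $p_R=n/(n+1)$. ∎

**Example 12.** The Kuramoto kernel $-\sin x$ has $p_c=1/2$. A general Morse kernel has $g_k>0$ exactly when $\alpha L_a/(1+k^2L_a^2)>L_r/(1+k^2L_r^2)$. For the other one-dimensional kernels of [1], with $L_a=\pi$, $\alpha=2$ and $L_r\in\{\pi/4,\pi/6\}$, only $k=1$ qualifies, so $p_c\le1/2$.

A sparse spectrum alone does not help. The set $A$ of perfect squares has $\gamma(A,A)=0$ [7], so no $p<1$ gives diffusive-time dispersal for all kernels with spectrum in $A$.

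## 6 Agent-based Model

The obstruction of Theorem 3 also holds in finite swarms. Consider $N$ agents with empirical measure $\rho^N$. Of these, $\Phi N$ are non-plastic and obey

$$dy_i=(f*\rho^N)(y_i)\,dt+\sqrt{2D}\,dW_i .$$

The positions of the others are arbitrary progressively measurable processes, so they may react to every fluctuation.

**Corollary 13.** *Take $f,p,r,\delta,c$ as in Theorem 3 and $D$ small, and let all $y_i$ start in an arc of length $r$. With probability at least $1-e^{-c/D}/\delta$, a fraction at least $1-\delta$ of them stays in a moving arc of length $2r$ until time $e^{c/D}$. The constants do not depend on $N$.*

**Proof.** Let $\dot\xi=(f*\rho^N)(\xi)$, starting from the center of the arc. Let $t_1$ be the first time by which more than $\delta\Phi N$ of the $y_i$ have reached distance $r$ from $\xi$. Before $t_1$, inequality (4) gives (3) for each $y_i-\xi$. By Lemma 2(a), the expected fraction that has reached distance $r$ by time $\min\{t_1,e^{c/D}\}$ is at most $e^{-c/D}$. Markov's inequality gives $\mathbb P(t_1\le e^{c/D})\le e^{-c/D}/\delta$. ∎

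## 7 Higher-Dimensional Extension

On $\mathcal S^d$, replace the derivatives in (1) by divergences and Laplacians. The definitions of $T$ and $p_c$ are unchanged, and Lemma 1 still holds. Let $\mathcal K_d(A)$ be the class of bounded odd vector kernels with spectrum in $(A\cup(-A)\cup\{0\})^d$.

**Theorem 14 (Independence of the dimension).** *For every $d\ge1$ and $A\ne\emptyset$,*

$$\sup_{\mathbf f\in\mathcal K_d(A)}p_c(\mathbf f)=1-\gamma(A,A).$$

**Proof.** For $\mathbf f=f(x_1)\mathbf e_1$, the first marginal of $\eta$ obeys (2). Theorem 10 then gives the lower bound.

For the upper bound, let $\Phi<\gamma=\gamma(A,A)$ and take $\sigma$ from (12), so that $\hat\sigma=0$ on $\pm A$. Let $\Pi_j$ denote averaging over $x_1,\dots,x_j$, with $\Pi_0$ the identity. Choose $t_0=C/D$ with $C$ so large that

$$\Gamma:=\Big(\sum_{k\in\mathbb Z}e^{-Ck^2}\Big)^d\le\gamma/\Phi .$$

Suppose that the drift has been independent of $x_1,\dots,x_j$ for a time $t_0$. Condition on the position at the start of that interval and on the noise in the remaining coordinates. Those coordinates are then determined, while the first $j$ have a translated heat kernel as their density. Hence

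$$\eta\le\Gamma\,\Pi_j\eta .\tag{13}$$

Now run $d$ stages of length $t_0$, with drift $\mathbf f*\Pi_j\eta$ in stage $j$. By the assumption on the spectrum, this drift equals $\mathbf f*\rho$, where $\rho$ is the convolution of $\Pi_{j-1}\eta$ with $\sigma$ in the variable $x_j$. Throughout stage $j$, inequality (13) holds with index $j-1$, so

$$\rho\ge\gamma\,\Pi_{j-1}\eta\ge\Phi\eta .$$

The drift thus comes from a placement. After stage $d$, (13) gives $\Phi\eta\le\gamma<1$, and Lemma 1(i) yields $T\le dC/D$. ∎

For $A=\{1,\dots,n\}$ the worst-case threshold is therefore $n/(n+1)$ in every dimension, although the number of modes grows like $(2n+1)^d$.

## 8 Conclusions

Holding a swarm dispersed and dispersing it quickly require different amounts of plasticity. The second amount equals the Roche limit for the Morse kernels of Theorem 8, and in the worst case it is set by the arithmetic of the interaction spectrum.

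Several limitations remain. Our strategies use the full density and place no bound on $u$ or $q$, although the lower bounds hold under any further constraint. The thresholds are asymptotic in $D$, and we have not tested numerically how small $D$ must be. Below $p_R$ we bound $T$ only from below, and for finite swarms we prove only the obstruction. Finally, the exact value of $p_c$ for a general kernel remains open, including Morse kernels that violate (9) or have a jump at the origin.

## Appendix A. Proof of Lemma 1

Fix $D$. Every placement has $|v|\le\sup|f|$, and we interpret (2) through Duhamel's formula

$$\eta(t)=e^{Dt\Delta}\eta(0)-\int_0^t\nabla\cdot e^{D(t-t')\Delta}(\eta v)(t')\,dt' .$$

The gradient of the heat kernel has $L^1$ norm $O(t^{-1/2})$, and it lies in $L^m$ of space and time, locally in time, for some $m>1$. The contraction principle and the singular Gronwall inequality give the following standard facts.

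- Solutions exist globally, are unique, and depend continuously on their initial data. The same holds for our feedback laws, in which $v$ is a Lipschitz function of $\eta\in L^1$ and of finitely many auxiliary variables. Symmetries of the data and of the law are preserved. For smooth data and smooth laws, $\eta$ is smooth and positive by parabolic regularity.
- For small $h$, $\max\eta(t+h)\le(1+C\sqrt h)\max\eta(t)$, uniformly over placements.
- If $f*\mu^n\to f*\mu$ in $L^1$ of space and time, and hence in every $L^{m'}$ with $m'<\infty$, then $\eta^n\to\eta$ uniformly on bounded time intervals.

*Part (i).* An admissible solution with $\rho\equiv1$ has $\Phi\eta<1$, because its plastic densities are positive.

Conversely, suppose that a placement achieves $\Phi\max\eta<1$ at time $t_1$. Mollify it in space and time, and join it to the given initial plastic density over a short interval. By the third fact, we obtain a smooth positive placement $\tilde\mu$ with the correct initial value that still achieves $\Phi\max\eta(t_1)<1$.

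Let $\chi(t)$ decrease smoothly from $1$ to $0$ on $[t_1,t_1+h]$, and set

$$p\mu=\chi\,p\tilde\mu+(1-\chi)(1-\Phi\eta).$$

For small $h$, the second fact keeps $\mu$ positive on that interval. Afterwards $\rho\equiv1$ and $v=0$, so $\eta$ solves the heat equation and $\mu$ remains positive.

To realize this placement in (1), put

$$\vartheta=e^{-t}\frac{\rho_0^L}{\rho_0^L+\rho_0^F}+(1-e^{-t})\frac{\hat r}{1+\hat r},\qquad\rho^L=\vartheta p\mu,\qquad\rho^F=(1-\vartheta)p\mu .$$

Both densities are positive, and their mass ratio tends to $\hat r$. Define $q$ by the second equation of (1). The sum of the first two equations becomes

$$\nabla\cdot(\rho^Lu)=-p\,[\mu_t+\nabla\cdot(\mu v)-D\Delta\mu].$$

The right-hand side has mean zero. As in [1], solving a Poisson equation and dividing by $\rho^L$ gives a smooth periodic $u$. Letting $h\to0$ proves (i).

*Part (ii).* Let $\mu'$ be the placement for $\zeta$, and let $\eta$ evolve with the drift of $\zeta$. The maximum principle preserves $\Phi\eta\le\Phi'\zeta$. Hence $p\mu=(1-\Phi')\mu'+\Phi'\zeta-\Phi\eta$ defines a placement, and it generates that same drift. ∎

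## Appendix B. Proof of Lemma 2

Write $\mathcal L=w\partial_\theta+D\partial_\theta^2$.

*(a)* Let $\psi=\cosh(\beta\theta/D)$, so that

$$\mathcal L\psi=\frac\beta D\,\psi\,\big[w\tanh(\beta\theta/D)+\beta\big].$$

By (3), this is nonpositive on $r_1\le|\theta|\le r_2$ once $\tanh(\beta r_1/D)\ge1/2$. On $|\theta|\le r_1$ it is at most $C\psi(r_1)/D$. Itô's formula, stopped at $\min\{\tau,t_1,e^{c/D}\}$, bounds the probability in question by

$$\Big(1+\frac CDe^{c/D}\Big)\frac{\psi(r_1)}{\psi(r_2)}\le2\Big(1+\frac CDe^{c/D}\Big)e^{-5c/(2D)}\le e^{-c/D}.$$

*(b)* Let $t_1=\inf\{t:\mathbb P(\tau\le t)>\delta\}$, so that (3) holds before $t_1$. If $t_1\le e^{c/D}$, right-continuity and (a) give $\delta\le\mathbb P(\tau\le t_1)\le\delta/2+e^{-c/D}$. This is false for small $D$.

*(c)* Run the two solutions independently until they meet, and together afterwards. Except with probability $2\varepsilon+2e^{-c/D}$, both start in $[-r_1,r_1]$ and neither exits $(-r_2,r_2)$. Before meeting or exiting, their distance has nonpositive drift, so it is at most $2r_1+2\sqrt D\,W'_t$ for a Brownian motion $W'$. By the reflection principle, this bound stays positive up to time $t$ with probability at most $r_1/\sqrt{Dt}=\varepsilon$. The coupling therefore fails with probability at most $4\varepsilon$.

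*(d)* Let $h=6D/\lambda$ and $V=1/(\theta^2+h)$. On $[-r_2,r_2]$,

$$\mathcal LV\le-\lambda V^3\big(2\theta^4+h\theta^2+h^2/3\big)\le-\lambda V/3 .$$

Let $\chi$ be a smooth even cutoff, nonincreasing in $|\theta|$, equal to $1$ on $[-r_1,r_1]$ and supported in $(-r_2,r_2)$. Since $w\chi'\le0$, we have $\mathcal L(\chi V)\le-\lambda\chi V/3+CD$. Hence

$$\mathbb P(|\theta_t|\le r_1)\le(r_1^2+h)\big(e^{-\lambda t/3}/h+3CD/\lambda\big),$$

which is $O(D)$ at $t=1/D$. ∎

## References

[1] G. C. Maffettone, A. Boldini, M. di Bernardo, and M. Porfiri, "Bio-inspired density control of multi-agent swarms via leader-follower plasticity," arXiv:2507.15781, 2025.

[2] G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, "Leader-follower density control of spatial dynamics in large-scale multi-agent systems," *IEEE Trans. Automat. Control*, 2025.

[3] M. di Bernardo, "Multi-scale control of large agent populations: From density dynamics to individual actuation," arXiv:2603.15160, 2026.

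[4] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Control strategies for multi-species Wasserstein gradient flows," arXiv:2609.11422, 2026.

[5] B. Piccoli, N. Pouradier Duteil, and E. Trélat, "Sparse control of Hegselmann–Krause models: Black hole and declustering," *SIAM J. Control Optim.*, vol. 57, 2019.

[6] E. Sartor, F. Dörfler, and N. Lanzetti, "Sparse optimal control of non-local continuity equations in the Wasserstein space," arXiv:2603.00373, 2026.

[7] T. Kamae and M. Mendès France, "Van der Corput's difference theorem," *Israel J. Math.*, vol. 31, 1978.

[8] I. Z. Ruzsa, "Connections between the uniform distribution of a sequence and its differences," in *Topics in Classical Number Theory*, North-Holland, 1984.

[9] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, ch. 2. American Mathematical Society, 1994.

[10] E. E. Berdysheva, B. Farkas, M. Gaál, M. D. Ramabulana, and Sz. Gy. Révész, "Duality for Delsarte's extremal problem on locally compact Abelian groups," arXiv:2603.18287, 2026.

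[11] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[12] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, 1963.

[13] J. A. Carrillo, R. S. Gvalani, G. A. Pavliotis, and A. Schlichting, "Long-time behaviour and phase transitions for the McKean–Vlasov equation on the torus," *Arch. Ration. Mech. Anal.*, vol. 235, 2020.
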